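\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cor}{D_2^{\mathrm{Cor}}}

\title[Efficient estimation for the homogenized equation]{Efficient Diffusion Parameter Estimation for the Homogenized Equation with Hidden Fast Dynamics}
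\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate the diffusion coefficient of a homogenized equation from discrete observations of a slow variable of bounded variation. The fast variable is hidden, and its dynamics, its dimension and the scale separation $\eps$ are unknown. Subsampling gives an $L_2$-error of order $\eps^{2/3}$ and lag windows give $\eps\sqrt{\log(1/\eps)}$. Manikas and Papavasiliou set the goal of an error of order $\eps$. We construct a single estimator that reaches this goal for every smooth elliptic fast diffusion on a torus and an open dense set of slow velocities. It is asymptotically normal, and its variance is the smallest possible even for an observer who knows $\eps$ and sees the whole fast path. We also show that exceptional velocities exist: for one of them, no estimator has error $\mathcal O(\eps)$ uniformly in the fast drift.
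\end{abstract}

\maketitle

\section{Introduction}

Many models in molecular dynamics, oceanography and finance couple a slow quantity, which can be measured, to fast degrees of freedom, which cannot. When the two time scales are well separated, the slow quantity is close in law to the solution of a homogenized equation. That equation is the one used for prediction, and its coefficients have to be fitted to data produced by the full system. The diffusion coefficient is delicate, because its usual estimator looks at small time scales, where the data and the homogenized equation disagree.

The standard remedy is to subsample the data \cite{PS07,PPS09,CP09}. If $\eps$ denotes the scale separation, the quadratic variation of optimally subsampled data has an $L_2$-error of order $\eps^{2/3}$, already in the Ornstein--Uhlenbeck model \cite{Pap11}, and the optimal step depends on $\eps$. In \cite{AGPSZ,GZ}, the authors filter the data instead. In \cite{LSTW}, the subsampling step is chosen from the lengths of the monotone runs.

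In \cite{MP}, building on \cite{Pap11}, Manikas and Papavasiliou consider slow variables of bounded variation and ask for an estimator that does not use $\eps$ and has error $\mathcal O(\eps)$ when the observations are dense. They propose the sum of the squared increments between local extrema, study its expectation, and observe the order $\eps$ numerically. This estimator depends on a special property of the model and is biased in general (Example \ref{ex:ext}).

After a change of time, the problem is to estimate the long-run variance of a stationary process from a sample of length $\eps^{-2}$. Flat-top lag windows \cite{PR95,Pol03} have error $\eps\sqrt{\log(1/\eps)}$ when the covariances decay exponentially, and under that assumption alone the logarithm is necessary \cite{Efr98}. The theory of efficient estimation for Markov processes \cite{GW95,MSW01} gives parametric rates, but for a process whose state is observed. Here we only see the integral of one unknown function of a state of unknown dimension.

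In this paper, we show that for generic systems nothing is lost by not seeing the fast variable. We construct an estimator that is a function of the data alone and has mean squared error $(\cV+o(1))\eps^2$, for an explicit constant $\cV$ (Theorem \ref{thm:main}). No estimator has a smaller local minimax risk, even if it is given the fast path, $\eps$, and all the coefficients except the fast drift (Theorem \ref{thm:lower}). The fast dynamics need not be reversible, and any observation step $\delta\le\eps^{2+\alpha}$ with $\alpha>0$ is small enough. Without the genericity assumption, even the rate $\eps$ can be lost (Theorem \ref{thm:exception}).

The construction combines two ideas with a history. The first is that the quadratic variation of a noiseless observation is itself an observation \cite{JL97,CKX09}. We iterate this and prove an embedding theorem in the spirit of Takens \cite{Tak81}. His theorem does not apply, because our vector field is the gradient of the observable and our map is never an immersion. The embedding gives a rough estimate of the fast state, with an error larger than any positive power of $\eps$. The second idea is to correct a Markov model on rough states by Mori--Zwanzig memory terms, as is done in molecular simulation \cite{Cao20,AJP23,Lor24}; the correction is also related to two-grid iterations \cite{Atk73}. We show that a memory much shorter than the fast time scale makes the bias $o(\eps)$ and adds nothing to the limiting variance. Our results are asymptotic and concern noiseless data. We have not optimized the estimator for moderate $\eps$.

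Section \ref{sec:setting} contains the model and the definition of the estimator. Section \ref{sec:toy} illustrates the main result on the Ornstein--Uhlenbeck model. We prove the main result in Section \ref{sec:main} and the two lower bounds in Section \ref{sec:lower}. We end with two examples in Section \ref{sec:examples}.

\section{Setting}\label{sec:setting}

We study the system of \cite{MP}, with the fast variable on $\T^d=(\R/2\pi\Z)^d$:
\begin{equation}\label{eq:model}
dx^\eps_t=\frac1\eps f(y^\eps_t)\,dt,\qquad
dy^\eps_t=\frac1{\eps^2}g(y^\eps_t)\,dt+\frac1\eps\beta(y^\eps_t)\,dV_t .
\end{equation}
Here $x^\eps$ is real with $x^\eps_0=0$, $V$ is a $d$-dimensional Brownian motion, $f,g,\beta$ are smooth, and $a=\beta\beta^{\top}$ is positive definite. We write
\[
\cL=g\cdot\nabla+\tfrac12\,a:\nabla^2,\qquad \Gamma(u,v)=\nabla u\cdot a\nabla v=\cL(uv)-u\cL v-v\cL u .
\]
The fast process starts from its invariant law $\mu$, and $f$ is centered: $\mu(f)=0$. Let $\Phi$ solve $-\cL\Phi=f$ with $\mu(\Phi)=0$. Then $x^\eps$ converges in law to the solution of $dX_t=\sigma\,dW_t$, where \cite{PS08}
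\[
\sigma^2=2\mu(f\Phi)=\mu(\Gamma(\Phi,\Phi)).
\]
We observe $x^\eps_{i\delta}$ for $i=0,\dots,n$, with $n\delta=1$, and we want to estimate $\sigma^2$. None of $\eps,d,f,g,\beta$ is known.

The corrected path $x^\eps+\eps\Phi(y^\eps)$ is a martingale whose quadratic variation on $[0,1]$ is $\sigma^2+\mathcal O(\eps)$. We cannot compute it, since $y^\eps$ is hidden and $\Phi$ is unknown. To get information on $y^\eps$, define
\begin{equation}\label{eq:fj}
f_0=f,\qquad f_{j}=\Gamma(f,f_{j-1}).
\end{equation}
Up to powers of $\eps$, the velocity of $x^\eps$ is $f_0(y^\eps)$, and the rate of its covariation with $f_{j-1}(y^\eps)$ is $f_j(y^\eps)$. So all these processes can be approximated from the data. We use their rounded values as labels for the fast state, and we learn the correction from the labels.

\begin{defn}\label{def:est}
The \emph{Corrected Quadratic Variation} $\Cor(x)_n$ of the data $(x_{i\delta})_{i\le n}$ is computed in four steps.

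\emph{1. Scales.} Let $D_1=\sum_i|x_{i\delta}-x_{(i-1)\delta}|$ and
\[
\ell=\max(4,\lceil\log D_1\rceil),\qquad m=3+\lceil\log\log\ell\rceil,\qquad q=\ell^m,\qquad h=\ell^{-2}.
\]
Put $s_j=q^{-3^{m-j}}$ for $0\le j\le m$. Let $\bar\eps^2$ be the smallest multiple of $\delta/s_0$ that is at least $e^{-2\ell}$. Put $T=\bar\eps^{-2}$, $N=\lfloor T/h\rfloor$ and $Z_t=x_{\bar\eps^2t}/\bar\eps$. Then $Z$ is observed at all multiples of $s_0$ in $[0,T]$.

\emph{2. Labels.} Let $F_0(t)=(Z_t-Z_{t-s_0})/s_0$ and, for $1\le j\le m$,
\[
F_j(t)=\frac1{s_j}\sum_{i=1}^{1/s_j}\big(F_0(t_{i-1})-F_0(t_i)\big)\big(F_{j-1}(t_{i-1})-F_{j-1}(t_i)\big),\qquad t_i=t-is_j^2 .
\]
The label $J_k$ is the vector $(F_0,\dots,F_m)(kh)$, with each coordinate rounded to the nearest point of $q^{-1}\Z\cap[-\ell,\ell]$. Let $\cJ$ be the set of possible labels and $\lambda=1/(q|\cJ|)$.

\emph{3. Memory correction.} Let $\xi_k=Z_{kh}-Z_{(k-1)h}$ for $1\le k\le N$. On $\R^N$, let $\hat S$ be the cyclic shift $(\hat Su)_k=u_{k+1}$, let $\hat E$ be the matrix with all entries $1/N$, and let
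\[
\hat\Pi_{ik}=\frac{\one\{J_i=J_k\}}{\#\{j:J_j=J_i\}+\lambda N}.
\]
Solve the linear equation
\begin{equation}\label{eq:Hhat}
\hat H=\sum_{l=0}^{\ell-1}\big((I-\hat\Pi)\hat S\big)^l\Big(\xi+(\hat\Pi\hat S-\hat E)\hat H\Big),
\end{equation}
and put $\tilde\sigma^2=(Nh)^{-1}\sum_{k}(2\xi_k\hat H_k-\xi_k^2)$.

\emph{4. Cubic correction.} With $D_3=\bar\eps^3\sum_{1\le j\le T/\ell}(Z_{j\ell}-Z_{(j-1)\ell})^3$, let $\Cor(x)_n$ be the point of $[0,D_1]$ nearest to
\[
\tilde\sigma^2-(x_1-x_0)D_3/\tilde\sigma^2 .
\]
If $T<\ell$, if \eqref{eq:Hhat} is singular, or if $\tilde\sigma^2=0$, we set $\Cor(x)_n=0$.
\end{defn}

The number $\hat H_k$ is a substitute for $\xi_k$ plus the value of $\Phi$ at the end of the $k$-th block. Without $\hat\Pi$ and $\hat E$, the quantity $\tilde\sigma^2$ would be a lag-window estimator. With only the term $l=0$, equation \eqref{eq:Hhat} would be a Poisson equation for a Markov chain fitted to the labels. Step 4 is a control variate that uses the constraint $\mu(f)=0$, as in \cite{MSW01}. It affects the constant in the error but not its order.

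\section{A toy example}\label{sec:toy}

Before treating the general system, we look at the Ornstein--Uhlenbeck model of \cite{MP}, where the fast variable lives on $\R$:
\[
dx^\eps_t=\frac\sigma\eps y^\eps_t\,dt,\qquad dy^\eps_t=-\frac1{\eps^2}y^\eps_t\,dt+\frac1\eps dV_t,\qquad y^\eps_0\sim\mathcal N(0,\tfrac12).
\]
Suppose that the whole slow path is observed. Then so are its velocity $\dot x^\eps$ and the quadratic variation $[\dot x^\eps]_1$ of the velocity.

\begin{prop}\label{prop:toy}
In $L_2$,
\[
\frac{4\big(\int_0^1(\dot x^\eps_t)^2dt\big)^2}{[\dot x^\eps]_1}=\sigma^2+\eps\int_0^14\sigma^2y^\eps_t\,dV_t+\mathcal O(\eps^2).
\]
In particular, this estimator has mean squared error $8\sigma^4\eps^2+o(\eps^2)$.
\end{prop}

\begin{proof}
Since $[\dot x^\eps]_1=\sigma^2/\eps^4$, the estimator equals $\sigma^2(2\int_0^1(y^\eps_t)^2dt)^2$. By It\^o's formula,
\[
2\int_0^1(y^\eps_t)^2dt=1+2\eps\int_0^1y^\eps_t\,dV_t-\eps^2\big((y^\eps_1)^2-(y^\eps_0)^2\big).
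\]
Squaring gives the result.
\end{proof}

For comparison, the simulations in \cite[Table 2]{MP} give about $10\eps^2$ for the Extrema Quadratic Variation when $\sigma=1$. That estimator works here because $\Phi(y)=\sigma y$ vanishes at every local extremum of $x^\eps$, so that the slow path and the corrected path agree at those times. Proposition \ref{prop:toy} uses instead the roughness of the velocity, which subsampling discards. In the next section we obtain an expansion of the same form with no parametric model.

\section{Main Result}\label{sec:main}

We return to \eqref{eq:model}. With $f_j$ as in \eqref{eq:fj}, let
\[
m_d=d+\binom{d+2}{3},\qquad \Psi=(f_0,\dots,f_{m_d}):\T^d\to\R^{m_d+1}.
\]

\begin{ass}\label{ass}
There is $c>0$ such that $|\Psi(y)-\Psi(y')|\ge c\,\dist(y,y')^3$ for all $y,y'\in\T^d$.
\end{ass}

The assumption does not involve $g$, and it is unchanged when a constant is added to $f$ in order to center it. It is also generic.

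\begin{prop}\label{prop:generic}
For every $d$ and every $\beta$, Assumption \ref{ass} holds for all $f$ in an open dense subset of $C^\infty(\T^d)$.
\end{prop}

Let $\cL^*$ be the adjoint of $\cL$ in $L_2(\mu)$, and let $\Phi^*$ and $\Theta$ be the centered solutions of
\[
-\cL^*\Phi^*=f,\qquad -\cL\Theta=f\Phi-\tfrac12\sigma^2 .
\]
Define
\begin{equation}\label{eq:psi}
\kappa=6\mu(\Phi^*f\Phi),\qquad
\psi=\beta^\top\Big(2\nabla\Theta+\Big(2\Phi^*-\frac{\kappa}{\sigma^2}\Big)\nabla\Phi\Big),\qquad \cV=\mu(|\psi|^2).
\end{equation}
In the toy example these formulas give $\psi=4\sigma^2y$ and $\cV=8\sigma^4$. Given $f$, $\beta$ and $B>0$, let $\cG_B$ be the set of smooth drifts $g$ with $\|g\|_{C^2}<B$ for which $\mu(f)=0$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $f$ and $\beta$ satisfy Assumption \ref{ass}, and let $\eps\to0$ with
\begin{equation}\label{eq:delta}
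\delta\le\eps^2\exp\big(-(\log\log(1/\eps))^3\big).
\end{equation}
Then, for every $B$,
\[
\sup_{g\in\cG_B}\E\Big|\Cor(x^\eps)_n-\sigma^2-\eps\int_0^1\psi(y^\eps_t)\cdot dV_t\Big|^2=o(\eps^2).
\]
Consequently, $\E(\Cor(x^\eps)_n-\sigma^2)^2=(\cV+o(1))\eps^2$ uniformly on $\cG_B$, and
\[
\eps^{-1}\big(\Cor(x^\eps)_n-\sigma^2\big)\Longrightarrow\mathcal N(0,\cV).
\]
\end{thm}

We prove the proposition first, then four lemmas, and then the theorem.

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Let $\cX=a\nabla f$, viewed as a derivation, so that $f_j=\cX^jf$. Consider three properties.
\begin{itemize}
\item[(i)] The critical points of $f$ are nondegenerate and have distinct values.
\item[(ii)] At each critical point $p$, the functions $f-f(p),f_1,\dots,f_{m_d-1}$ are linearly independent modulo $\mathcal O(|y-p|^4)$.
\item[(iii)] If $\nabla f(y)\ne0$, then $D\Psi(y)$ is injective and $\Psi(y')\neq\Psi(y)$ for all $y'\ne y$.
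\end{itemize}

\emph{These properties imply Assumption \ref{ass} on a neighbourhood of $f$.} Put a critical point at the origin, and let $K$ be the Hessian there. The functions in (ii) have no constant or linear terms. Their quadratic terms are multiples of $y\cdot K(a(0)K)^jy$, and these span a space of dimension at most $d$ by the Cayley--Hamilton theorem. The cubic forms have dimension $m_d-d$. So, by (ii), every cubic form is a combination of these functions modulo $\mathcal O(|y|^4)$. Hence there is a matrix $G$ with
\[
G(\Psi(y)-\Psi(0))=|y|^2y+r(y),\qquad |Dr(y)|\le C|y|^3 .
\]
We have $(|y|^2y-|y'|^2y')\cdot(y-y')\ge\frac12(|y|^2+|y'|^2)|y-y'|^2$. Therefore, on a small ball,
\[
|G(\Psi(y)-\Psi(y'))|\ge\tfrac14(|y|^2+|y'|^2)|y-y'|\ge\tfrac18|y-y'|^3 .
\]
Properties (i) and (ii) are open, and the radius of the ball and the bound on $G$ are uniform under small perturbations of $f$. Near a noncritical point, $\Psi$ is bi-Lipschitz by (iii). Outside a neighbourhood of the diagonal, $|\Psi(y)-\Psi(y')|$ is bounded below, by (i), (iii) and compactness. These two bounds also survive small perturbations, and the claim follows by compactness.

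\emph{Properties} (i) \emph{and} (ii) \emph{are dense.} For (i) this is classical. For (ii), take normal coordinates at $p$ for the metric $a^{-1}$, so that $a=I+\mathcal O(|y|^2)$ and
\[
f-f(p)=\frac12\sum_i\omega_iy_i^2+\sum_{|\alpha|=3}c_\alpha y^\alpha+\mathcal O(|y|^4).
\]
Modulo $\mathcal O(|y|^4)$, the derivation $\cX$ preserves the $m_d$-dimensional space spanned by the $y_i^2$ and the cubic monomials:
\[
\cX y_i^2=2\omega_iy_i^2+2\sum_\alpha\alpha_ic_\alpha y^\alpha,\qquad \cX y^\alpha=(\alpha\cdot\omega)y^\alpha .
\]
For almost every $\omega$, its eigenvalues $2\omega_i$ and $\alpha\cdot\omega$ are distinct. The eigenvectors are then $y_i^2+\sum_\alpha 2\alpha_ic_\alpha(2\omega_i-\alpha\cdot\omega)^{-1}y^\alpha$ and $y^\alpha$. In this basis, $f-f(p)$ has the coordinates
\[
\frac{\omega_i}2\qquad\text{and}\qquad c_\alpha\Big(1-\sum_i\frac{\alpha_i\omega_i}{2\omega_i-\alpha\cdot\omega}\Big).
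\]
The bracket is a rational function of $\omega$, equal to $4$ at $\omega=(1,\dots,1)$. So all coordinates are nonzero for almost every $(\omega,c)$, and then (ii) holds by the Vandermonde determinant. We can move $(\omega,c)$ freely by a small perturbation of $f$ supported near $p$.

\emph{Property} (iii) \emph{is dense.} By induction, for a fixed vector $e$,
\[
f_j=2D^jf[\cX,\dots,\cX]+\cdots\quad(j\ge2),\qquad
\partial_ef_j=2D^{j+1}f[e,\cX,\dots,\cX]+\cdots\quad(j\ge1),
\]
where the dots involve derivatives of $f$ of lower order. Also, the derivative of $f_1$ with respect to $\nabla f$ is $2\cX$. Let $\mathcal P$ be a finite-dimensional space of trigonometric polynomials in which all derivatives up to order $m_d+1$ can be prescribed at any two distinct points. Let $\Psi_\theta$ be the map built from $f+\theta$, for $\theta\in\mathcal P$. Where $\nabla(f+\theta)(y)\ne0$, $y'\ne y$ and $|e|=1$, the triangular structure above shows that
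\[
(\theta,y,y')\mapsto\Psi_\theta(y)-\Psi_\theta(y'),\qquad(\theta,y,e)\mapsto\partial_e\Psi_\theta(y)
\]
are submersions. Their zero sets are manifolds of dimension at most $\dim\mathcal P+2d-m_d-1<\dim\mathcal P$. Their projections to $\mathcal P$ therefore have measure zero, and (iii) holds for $f+\theta$ for almost every $\theta$.

Thus the functions satisfying (i)--(iii) are dense, and each of them has a neighbourhood on which Assumption \ref{ass} holds.
\end{proof}

For the rest of this section, we work under the hypotheses of Theorem \ref{thm:main}, with $\eps$ small. Constants may depend on $f,\beta,B$, but not on $g$, $\eps$ or $\delta$. Let $Y_t=y^\eps_{\eps^2t}$, extended to a stationary process on $\R$, with natural filtration $(\mathcal F_t)$ and semigroup $P_t=e^{t\cL}$. We write $\|\cdot\|_p$ for the norms of $L_p(\mathbb P)$ and $L_p(\mu)$, and $\|\cdot\|=\|\cdot\|_2$.

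We use the following standard consequences of uniform ellipticity; see \cite[Chapter 3]{BLP} and \cite[Chapter 1]{Fri64}. The density of $\mu$ is bounded below, and it is bounded in $C^2$, as are $\Phi,\Phi^*,\Theta$. For some $\gamma>0$,
\begin{equation}\label{eq:standard}
\|P_tu-\mu(u)\|_p\le Ce^{-\gamma t}\|u\|_p\quad(p=2,\infty),\qquad
\|P_tu\|_{C^1}\le Ct^{-d}\|u\|\quad(t\le1).
\end{equation}
Moreover, $\sigma^2$ is bounded below, since $\sigma^2\ge c\|\Phi\|^2$ and $\|f\|^2=-\mu(\Phi\cL^*f)\le C\|\Phi\|$.

\begin{lem}\label{lem:avg}
Let $u$ be a function of the path of $Y$ on an interval of length $b\ge1$. Let $\bar u$ be the average of its translates by $s,2s,\dots,ks$, where $0<s\le b\le t=ks$. Then
\[
\|\bar u-\E u\|\le C\sqrt{b/t}\,\|u\|,\qquad \|\bar u-\E u\|_p\le C_p\sqrt{b/t}\,\|u\|_\infty\quad(p<\infty).
\]
\end{lem}

\begin{proof}
By \eqref{eq:standard}, two translates whose intervals are at distance $r\ge0$ have covariance at most $Ce^{-\gamma r}\|u\|^2$. This gives the first bound. For the second, reveal the path in consecutive pieces of length $b$. This writes $\bar u-\E u$ as a sum of $\mathcal O(t/b)$ martingale differences. By \eqref{eq:standard}, each is bounded by $C(b/t)\|u\|_\infty$, and Burkholder's inequality applies.
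\end{proof}

This lemma lets us treat the scales as deterministic. Indeed, $\eps D_1$ is an average of translates of $|s^{-1}\int_0^sf(Y_t)dt|$ with $s=\delta/\eps^2\to0$. Hence
\[
\mu(|f|)/2\le\eps D_1\le\|f\|_\infty
\]
outside an event of probability $\mathcal O(\eps^p)$ for every $p$. The upper bound always holds, so the estimator is at most $C/\eps$ and this event is negligible. Outside it, $\ell$ takes one of a bounded number of values $\log(1/\eps)+\mathcal O(1)$. It is enough to prove the theorem with $\ell$ fixed at each of these values.

For such $\ell$ we have $\log(1/s_0)=3^mm\log\ell=o((\log\ell)^3)$. By \eqref{eq:delta}, the ratio $c=\bar\eps/\eps$ is then bounded above and below. The system \eqref{eq:model} is unchanged if $(\eps,f,g,\beta)$ is replaced by $(c\eps,cf,c^2g,c\beta)$, and so are $\sigma^2$ and $\eps\psi$. Each $f_j$ is multiplied by $c^{3j+1}$, so Assumption \ref{ass} holds with a uniform constant. \emph{We may therefore assume that $\bar\eps=\eps$}, so that $T=\eps^{-2}$ and $Z_t=\int_0^tf(Y_s)ds$.

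The sequence $(\xi_k,J_k)$ is now defined and stationary for $k\in\Z$. The label $J_0$ depends only on the path on $[-2/q,0]\subset[-h/2,0]$. Put $\eta=q^{-1/6}$. Since $m\to\infty$ slowly,
\begin{equation}\label{eq:sizes}
\eta=\mathcal O(\ell^{-K})\ \text{ for every }K,\qquad |\cJ|\le\lambda^{-1}=\eps^{-o(1)} .
\end{equation}

\begin{lem}\label{lem:label}
There is a map $\hat y:\cJ\to\T^d$ with $\|\dist(Y_0,\hat y(J_0))\|\le C\eta$.
\end{lem}

\begin{proof}
We show by induction on $j\le m_d$ that $F_j(t)=f_j(Y_t)+\mathcal O(\sqrt{s_j})$ in every $L_p$. This is clear for $j=0$. Let $j\ge1$ and $s=s_j$, so that $s_0\le s_{j-1}=s^3$. The errors of $F_0$ and $F_{j-1}$ are $\mathcal O(s^{3/2})$, and the increments of $f_0(Y)$ and $f_{j-1}(Y)$ over a time $s^2$ are $\mathcal O(s)$. Replacing $F_0,F_{j-1}$ by $f_0(Y),f_{j-1}(Y)$ thus changes each product by $\mathcal O(s^{5/2})$, and changes $F_j$ by $\mathcal O(\sqrt s)$.

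By It\^o's formula, each product is now $\int_{t_i}^{t_{i-1}}f_j(Y_r)dr$, plus a martingale difference of size $\mathcal O(s^2)$, plus $\mathcal O(s^3)$. By Burkholder's inequality, the martingale differences contribute $\mathcal O(s^{-1}s^{-1/2}s^2)=\mathcal O(\sqrt s)$ to $F_j$. Finally, $s^{-1}\int_{t-s}^tf_j(Y_r)dr=f_j(Y_t)+\mathcal O(\sqrt s)$. This completes the induction.

For $z\in\cJ$, let $z'$ consist of its first $m_d+1$ coordinates, and let $\hat y(z)$ minimize $|\Psi(y)-z'|$. We have shown that $\|J_0'-\Psi(Y_0)\|\le Cq^{-1/2}$. By Assumption \ref{ass}, $\dist(Y_0,\hat y(J_0))^3\le C|J_0'-\Psi(Y_0)|$, and the lemma follows from Jensen's inequality.
\end{proof}

Next, we introduce the population versions of the matrices in Definition \ref{def:est}. Let $S$ be the isometry of $L_2(\mathbb P)$ that shifts time by $h$, so that $S\xi_k=\xi_{k+1}$. With $p_z=\mathbb P(J_0=z)$, let
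\[
\Pi u=\sum_{z\in\cJ}\one\{J_0=z\}\frac{\E[u\,\one\{J_0=z\}]}{p_z+\lambda},\qquad Q=I-\Pi,\qquad \E_0=\E[\,\cdot\,|Y_0,J_0].
\]
Both $\Pi$ and $Q$ are contractions of $L_2$ that commute with $\E_0$, and $\Pi$ is a contraction of $L_\infty$. Call $u\in L_2$ \emph{forward} if it is a function of $J_0$ and $(Y_t)_{t\ge0}$. In that case $Su$ and $Qu$ are forward, and $\E[u|\mathcal F_0]=\E_0u$.

\begin{lem}\label{lem:contract}
Let $\rho=C_1\eta h^{-d}$, for a large constant $C_1$. For $\varphi\in C^1$ and forward $u$,
\begin{gather}
\|Q\varphi(Y_0)\|\le C\eta\|\varphi\|_{C^1},\label{eq:a}\\
\|\E_0Su\|_\infty\le Ch^{-d}\|\E_0u\|,\qquad\|\E_0QSu\|\le\rho\|\E_0u\|,\label{eq:b}\\
\|\E_0u\|\le Ch^{-1}\|\E_0(u-Su+\E u)\|.\label{eq:c}
\end{gather}
\end{lem}

\begin{proof}
By Lemma \ref{lem:label}, $\|\varphi(Y_0)-\varphi(\hat y(J_0))\|\le C\eta\|\varphi\|_{C^1}$. Also,
\[
\|Q\varphi(\hat y(J_0))\|^2\le\|\varphi\|_\infty^2\sum_z\frac{p_z\lambda^2}{(p_z+\lambda)^2}\le\|\varphi\|_\infty^2\lambda|\cJ|\le\|\varphi\|_\infty^2\eta^2 .
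\]
This proves \eqref{eq:a}.

For $i\ge1$, the variable $\E[S^iu|\mathcal F_{ih}]=S^i\E_0u$ depends only on the path after time $(i-\frac12)h$. By the Markov property,
\begin{equation}\label{eq:smooth}
\E_0S^iu=(P_{(i-1/2)h}\chi)(Y_0),\qquad\text{where }\|\chi\|\le\|\E_0u\|\text{ and }\mu(\chi)=\E u .
\end{equation}
Taking $i=1$ and using \eqref{eq:standard} and \eqref{eq:a}, we get \eqref{eq:b}.

Finally, let $w=u-Su+\E u$, so that $\E w=\E u$ and $u-S^ku=\sum_{i<k}S^i(w-\E w)$. By \eqref{eq:smooth}, $\E_0S^ku\to\E u$ and $\|\E_0S^i(w-\E w)\|\le Ce^{-\gamma ih}\|\E_0w\|$. Summing over $i$ gives \eqref{eq:c}.
\end{proof}

By \eqref{eq:sizes}, $\rho$ is smaller than any power of $1/\ell$. So each application of $QS$ removes almost all of the conditional mean, although it may not reduce the variable itself.

\begin{lem}\label{lem:stable}
Let $r_0,e_1,\dots,e_\ell\in L_2$ be functions of $(Y_0,J_0)$, and let $e_0\in\R$. Define $r_l=QSr_{l-1}+e_l$ for $1\le l\le\ell$, and $H=\sum_{l<\ell}r_l$. Suppose that
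\[
H-SH+\E H=e_0-r_\ell .
\]
Then, with $|e|=|e_0|+\sum_{l\ge1}\|e_l\|$,
\[
\max_l\|r_l\|+\|\E_0H\|\le C|e|/h,\qquad\|\E_0r_\ell-e_\ell\|\le C\rho|e|/h .
\]
\end{lem}

\begin{proof}
By \eqref{eq:b}, $\|\E_0r_l\|\le\rho^l\|r_0\|+\sum_{i=1}^l\rho^{l-i}\|e_i\|$. Summing gives $\|\E_0H-r_0\|\le2\rho\|r_0\|+2|e|$. By \eqref{eq:c} and the hypothesis, $\|\E_0H\|\le Ch^{-1}(\rho\|r_0\|+|e|)$. Since $\rho/h\to0$, both $\|r_0\|$ and $\|\E_0H\|$ are at most $C|e|/h$. The remaining bounds follow from $\|r_l\|\le\|r_0\|+|e|$ and \eqref{eq:b}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1. A linear system.} Let $v=(v_0,\dots,v_\ell)$, where $v_0\in\R$ and $v_l:\cJ\to\R$ for $l\ge1$. Define
\[
r_0=\xi_0+\sum_{l=1}^\ell v_l(J_0)-v_0,\qquad r_l=Sr_{l-1}-v_l(J_0),\qquad H=\sum_{l=0}^{\ell-1}r_l .
\]
Summing over $l$ gives
\begin{equation}\label{eq:cob}
H-SH=\xi_0-v_0-r_\ell .
\end{equation}
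Consider the affine map $R(v)=Av+R(0)$ with components
\[
R_0=\E H-v_0,\qquad R_l(z)=\E[r_l\one\{J_0=z\}]-\lambda v_l(z).
\]
If we put $e_0=R_0$ and $e_l(z)=R_l(z)/(p_z+\lambda)$, then
\begin{equation}\label{eq:rec}
r_l=QSr_{l-1}+e_l(J_0).
\end{equation}
So $R(v)=0$ gives $r_l=(QS)^lr_0$ and $r_0=\xi_0+\Pi SH-\E H$. Let $\hat\E$ be the average over the $N$ cyclic shifts of the data $(\xi_k,J_k)_{1\le k\le N}$, and define $\hat R$ by using $\hat\E$ in place of $\E$. The same computation puts the solutions $\hat v$ of $\hat R(v)=0$ in bijection with the solutions of \eqref{eq:Hhat}, and $h\tilde\sigma^2=\hat\E[2\xi_0H-\xi_0^2]$ at $v=\hat v$.

We mark with a circle the linear parts in $v$, obtained by setting all the $\xi_k$ to zero. By \eqref{eq:cob} and \eqref{eq:rec}, Lemma \ref{lem:stable} applies to $r^\circ_l$, $H^\circ$ and $e^\circ$. Since $R^\circ=Av$ and
\[
|v_0|\le|\E H^\circ|+|R_0^\circ|,\qquad\lambda|v_l(z)|\le\|r_l^\circ\|+|R_l^\circ(z)|,
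\]
the matrix $A$ is invertible. By \eqref{eq:sizes}, its size and the norm of its inverse are at most $\eps^{-o(1)}$.

\emph{Step 2. The solution.} In this step, $v=v^*$ is the solution of $R(v)=0$. Let
\[
M_t=\Phi(Y_t)-\Phi(Y_0)+\int_0^tf(Y_s)ds,\qquad\Delta M_l=M_{lh}-M_{(l-1)h}.
\]
The process $M$ has martingale increments, so $\Pi\Delta M_l=0$ for $l\ge1$. Put
\[
\tilde r_0=r_0-\xi_0-\Phi(Y_0),\qquad\tilde r_l=r_l-\Delta M_l\quad(l\ge1),\qquad\tilde H=\sum_{l<\ell}\tilde r_l .
\]
Since $S(\xi_0+\Phi(Y_0))=\Delta M_1+\Phi(Y_0)$, we have $\tilde r_l=QS\tilde r_{l-1}+\one\{l=1\}Q\Phi(Y_0)$. Equation \eqref{eq:cob} becomes $\tilde H-S\tilde H+\E\tilde H=-\tilde r_\ell$. Lemma \ref{lem:stable} and \eqref{eq:a} give
\begin{equation}\label{eq:primal}
\max_l\|\tilde r_l\|\le C\eta/h .
\end{equation}
By \eqref{eq:b} and \eqref{eq:c}, $\|\E_0\tilde H\|\le C\rho^{\ell-1}/h$. This is $o(\eps^2)$, because $\rho\to0$ and $\ell=\log(1/\eps)+\mathcal O(1)$. Now $H=\xi_0+\Phi(Y_0)+M_{(\ell-1)h}+\tilde H$, and
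\begin{equation}\label{eq:square}
\xi_0^2+2\xi_0\Phi(Y_0)=2\int_{-h}^0f(Y_s)\big(\Phi(Y_s)+M_0-M_s\big)ds .
\end{equation}
Taking expectations,
\begin{equation}\label{eq:bias}
\E[2\xi_0H-\xi_0^2]=h\sigma^2+o(\eps^2).
\end{equation}

We also need a uniform bound. We have $v_0=\E\tilde H=o(1)$ and
\[
v_l(J_0)=\Pi\big(\one\{l=1\}\Phi(Y_0)+\E_0S\tilde r_{l-1}\big).
\]
By \eqref{eq:b} and \eqref{eq:primal}, $\sum_{l\ge1}\|v_l(J_0)\|_\infty\le C+C\ell\rho/h\le C$. Hence
\begin{equation}\label{eq:sup}
\max_l\|r_l\|_\infty\le C .
\end{equation}

\emph{Step 3. The dual solution.} Since $A$ is invertible, there is a unique $\nu=(\nu_0,\dots,\nu_\ell)$ with
\begin{equation}\label{eq:nu}
\E[\xi_0H^\circ]+\nu\cdot Av=0\qquad\text{for all }v,
\end{equation}
and $|\nu|\le\eps^{-o(1)}$. To approximate $\nu$, we reverse time. The reversed process has generator $\cL^*$, so
\[
M^*_t=\Phi^*(Y_{-t})-\Phi^*(Y_0)+\int_{-t}^0f(Y_s)ds
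\]
is a martingale for the filtration $\sigma(Y_s:s\ge-t)$. The variable $H^\circ$ is forward and depends only on the path after time $-2/q$. By Lemma \ref{lem:stable},
\[
|\E[M^*_hH^\circ]|=|\E[M^*_{2/q}\,\E_0H^\circ]|\le Cq^{-1/2}|e^\circ|/h .
\]
Using stationarity, then \eqref{eq:cob} with $\mu(\Phi^*)=0$, and then Lemma \ref{lem:stable}, we get
\begin{align*}
\E[\xi_0H^\circ]&=\E[\Phi^*(Y_0)(H^\circ-SH^\circ)]+\E[M_h^*H^\circ]\\
&=-\E[\Phi^*(Y_0)e^\circ_\ell(J_0)]+\mathcal O(\rho|e^\circ|/h).
\end{align*}
Let $\nu'$ be equal to $\nu$, except that $\nu'_\ell(z)=\nu_\ell(z)-\E[\Phi^*(Y_0)\one\{J_0=z\}]/(p_z+\lambda)$. Then \eqref{eq:nu} gives
\[
\nu'_0e^\circ_0+\sum_{l\ge1}\sum_z(p_z+\lambda)\nu'_l(z)e^\circ_l(z)=\mathcal O(\rho|e^\circ|/h).
\]
Here $e^\circ$ is arbitrary, because $A$ is invertible. Choose $e^\circ_l=\nu'_l$ for one index $l$, and zero for the others. Together with \eqref{eq:a}, this gives
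\begin{equation}\label{eq:dual}
|\nu_0|+\max_{1\le l<\ell}\|\nu_l(J_0)\|+\|\nu_\ell(J_0)-\Phi^*(Y_0)\|\le C\rho/h .
\end{equation}

\emph{Step 4. Linearization.} Let $\zeta$ be the largest change in a coefficient of the affine maps $R(v)$ and $\E[2\xi_0H-\xi_0^2]$ when $\E$ is replaced by $\hat\E$. There are $\eps^{-o(1)}$ coefficients. Up to a deterministic term, each is the mean of a function of the path on $[-h,\ell h]$, bounded by $C\ell$. The cyclic continuation affects only $\ell$ of the $N$ terms of an empirical mean. By Lemma \ref{lem:avg}, $\|\zeta\|_p\le\eps^{1-o(1)}$ for every $p$.

We may therefore work on the event $\zeta\le\eps^{3/4}$, whose complement has probability $\mathcal O(\eps^p)$ for every $p$. On this event $\hat v$ exists and is unique, and $|\hat v-v^*|\le\eps^{-o(1)}\zeta$. Define
\[
U(v)=2\xi_0H-\xi_0^2+2\nu_0H+2\sum_{l=1}^\ell\nu_l(J_0)r_l .
\]
By \eqref{eq:nu}, the quantity $\E[2\xi_0H-\xi_0^2]+2\nu\cdot R(v)$ does not depend on $v$, so its value is given by \eqref{eq:bias}. Its empirical version exceeds it by $(\hat\E-\E)U(v)$, and equals $h\tilde\sigma^2$ at $v=\hat v$. Hence
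\begin{equation}\label{eq:lin}
\tilde\sigma^2=\sigma^2+h^{-1}(\hat\E-\E)U(v^*)+\mathcal O\big(\eps^{-o(1)}(\zeta^2+\eps^2)\big).
\end{equation}
In particular, $|\tilde\sigma^2-\sigma^2|\le\eps^{1/2}$ on our event. Let
\[
U_0=\xi_0^2+2\xi_0\Phi(Y_0)+2\xi_0M_{(\ell-1)h}+2\Phi^*(Y_0)\Delta M_\ell .
\]
By \eqref{eq:primal}, \eqref{eq:sup} and \eqref{eq:dual}, $\|U(v^*)-U_0\|\le C\ell\rho/h=o(h)$. In \eqref{eq:lin}, we first replace $\hat\E$ by $N^{-1}\sum_{k=1}^NS^k$, at a cost $\eps^{2-o(1)}$. We then replace $U(v^*)$ by $U_0$, at a cost $o(\eps)$ in $L_2$, by the first bound of Lemma \ref{lem:avg}. By \eqref{eq:square},
\[
U_0=2\int_{-h}^0(f\Phi)(Y_s)ds+2\int_{-h}^0f(Y_s)(M_{(\ell-1)h}-M_s)ds+2\Phi^*(Y_0)\Delta M_\ell .
\]
Sum the $N$ shifts of this identity. The second term becomes an integral against $dM_t$ whose adapted integrand is bounded by $C\ell h$. The third becomes an integral of $2\Phi^*(Y_{t'})$ against $dM_t$, where $0\le t-t'\le\ell h$. Since $\ell h=1/\ell\to0$, we obtain, in $L_2$,
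\[
\tilde\sigma^2-\sigma^2=\frac2T\int_0^T\Big(f\Phi-\frac{\sigma^2}2\Big)(Y_t)dt+\frac2T\int_0^T\Phi^*(Y_t)dM_t+o(\eps).
\]
We apply It\^o's formula to $\Theta$ and return to the original time scale. This gives
\begin{equation}\label{eq:first}
\tilde\sigma^2-\sigma^2=\eps\int_0^1\big(\beta^\top(2\nabla\Theta+2\Phi^*\nabla\Phi)\big)(y^\eps_t)\cdot dV_t+o(\eps).
\end{equation}

\emph{Step 5. The cubic correction.} By \eqref{eq:standard}, $|\mu(fP_s(fP_tf))|\le Ce^{-\gamma(s+t)}$. Therefore
\[
\E Z_\ell^3=6\int_0^\infty\!\!\int_0^\infty(\ell-s-t)_+\,\mu\big(fP_s(fP_tf)\big)\,ds\,dt=\kappa\ell+\mathcal O(1).
\]
Lemma \ref{lem:avg} with $b=\ell$ gives $D_3=\eps(\kappa+o(1))$ in every $L_p$. Also,
\[
x^\eps_1-x^\eps_0=\int_0^1(\beta^\top\nabla\Phi)(y^\eps_t)\cdot dV_t+\mathcal O(\eps).
\]
Thus, in $L_2$ on our event,
\[
\frac{(x^\eps_1-x^\eps_0)D_3}{\tilde\sigma^2}=\eps\frac{\kappa}{\sigma^2}\int_0^1(\beta^\top\nabla\Phi)(y^\eps_t)\cdot dV_t+o(\eps),
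\]
and the truncation to $[0,D_1]$ has an effect only with probability $\mathcal O(\eps^p)$, for every $p$. Subtracting from \eqref{eq:first} gives the expansion in the theorem. The last two statements follow from It\^o's isometry and the martingale central limit theorem.
\end{proof}

If $d$ is known, one can take $m=m_d$ and $q=\ell^{12(d+3)}$ in Definition \ref{def:est}. Then $\ell\rho/h^2\to0$, which is all the smallness that the proof uses. Condition \eqref{eq:delta} is then replaced by $\delta\le\eps^2(\log(1/\eps))^{-K}$, with $K$ depending only on $d$.

\section{Optimality}\label{sec:lower}

We now show that the constant $\cV$ cannot be improved, even by an observer who has much more information.

\begin{thm}\label{thm:lower}
Fix $f\neq0$, $\beta$, $g\in\cG_B$, and a $C^\infty$-neighbourhood $\mathcal U$ of $g$ in $\cG_B$. Let $\hat\sigma_\eps^2$ be any function of the path $(y^\eps_t)_{t\le1}$, which may depend on $\eps,f,\beta$ and $\mathcal U$. Then
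\[
\liminf_{\eps\to0}\ \sup_{g'\in\mathcal U}\ \eps^{-2}\,\E_{g'}\big(\hat\sigma_\eps^2-\sigma^2(g')\big)^2\ge\cV(g).
\]
If $\cL$ is self-adjoint, then $\cV(g)>0$, and the supremum can be restricted to self-adjoint systems.
\end{thm}

\begin{proof}
The product rule for $\cL$ and the three Poisson equations give
\begin{align*}
\mu(\Gamma(\Theta,\Phi))&=\mu(\Phi^*f\Phi)+\mu(f\Phi^2),\\
\mu(\Phi^*\Gamma(\Phi,\Phi))&=2\mu(\Phi^*f\Phi)-\mu(f\Phi^2).
\end{align*}
By \eqref{eq:psi}, it follows that
\begin{equation}\label{eq:orth}
\mu(\psi\cdot\beta^\top\nabla\Phi)=0 .
\end{equation}
If the drift is perturbed in a direction $b$, the derivative of $\mu$ satisfies $\dot\mu(-\cL u)=\mu(b\cdot\nabla u)$. In particular, $\dot\mu(f)=\mu(b\cdot\nabla\Phi)$. This is $0$ for $b=\beta\psi$, and it is $\sigma^2\ne0$ for $b=a\nabla\Phi$. By the implicit function theorem, there is a smooth curve
\[
g_\theta=g+\theta\beta\psi+c(\theta)\,a\nabla\Phi,\qquad c(\theta)=\mathcal O(\theta^2),
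\]
along which $f$ stays centered. At $\theta=0$ we have $b=\beta\psi$ and $-\cL\dot\Phi=b\cdot\nabla\Phi$. Using \eqref{eq:orth},
\[
\frac{d\sigma^2}{d\theta}=2\dot\mu(f\Phi)+2\mu(f\dot\Phi)=2\mu(b\cdot\nabla\Theta)+2\mu(\Phi^*b\cdot\nabla\Phi)=\cV .
\]
By Girsanov's theorem, the Fisher information of the path is
\[
I_\eps(\theta)=\eps^{-2}\mu_\theta(|\beta^{-1}\partial_\theta g_\theta|^2)+\mathcal O(1)=\eps^{-2}(\cV+\mathcal O(\theta))+\mathcal O(1).
\]
We may assume that $\cV>0$. Take a smooth prior $\pi$ supported in $[-r,r]$, with finite information $I(\pi)$. By the van Trees inequality \cite{GL95}, the Bayes risk is at least
\[
\frac{\big(\int\partial_\theta\sigma^2\,d\pi\big)^2}{\int I_\eps\,d\pi+I(\pi)} .
\]
Letting $\eps\to0$ and then $r\to0$ proves the bound.

If $\cL$ is self-adjoint, then $\Phi^*=\Phi$ and $\beta\psi=a\nabla u$, with $u=2\Theta+\Phi^2-\kappa\Phi/\sigma^2$. So every $g_\theta$ gives a self-adjoint generator. At a zero of $f$ we have $\cL u=\sigma^2+\Gamma(\Phi,\Phi)>0$. Hence $u$ is not constant, and $\cV>0$.
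\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} together determine the minimax risk, including its constant.

\begin{corollary}
Under Assumption \ref{ass} and \eqref{eq:delta}, if $\cG_B$ is not empty, then
\[
\lim_{\eps\to0}\ \inf_{\hat\sigma^2}\ \sup_{g\in\cG_B}\ \eps^{-2}\,\E(\hat\sigma^2-\sigma^2)^2=\sup_{g\in\cG_B}\cV(g)<\infty .
\]
The limit is the same whether $\hat\sigma^2$ uses only the discrete slow observations or the whole path of $(x^\eps,y^\eps)$.
\end{corollary}

The next theorem shows that this fails without Assumption \ref{ass}. In the system below, every $f_j$ is a function of the first coordinate only.

\begin{thm}\label{thm:exception}
Let $d=3$, $\beta=\sqrt2\,I$ and $f(y)=\cos y_1$. For every $B>0$,
\[
\lim_{\eps\to0}\ \inf_{\hat\sigma^2}\ \sup_{g\in\cG_B}\ \eps^{-2}\,\E(\hat\sigma^2-\sigma^2)^2=\infty,
\]
where $\hat\sigma^2$ may use $\eps$ and the whole path $(x^\eps_t)_{t\le1}$. This remains true if the supremum is restricted to self-adjoint systems.
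\end{thm}

\begin{proof}
Write $Y=(u,v)\in\T\times\T^2$, and let $\langle\cdot\rangle$ denote the Lebesgue average. We construct two systems that are hard to distinguish even from $(u_t)_{t\le\eps^{-2}}$.

\emph{The two systems.} Take an even number of vectors $k_i\in\Z^2$ with odd first coordinates and distinct values $\omega_i=|k_i|^2$. The sum $\Lambda=\sum2/\omega_i$ can be made as large as we like, for instance by using the primes congruent to $1$ modulo $4$. As in the classical proof of the M\"untz theorem, we use a Blaschke product. Let $w(t)=\sum w_ie^{-\omega_it}$ have the Laplace transform
\[
\hat w(s)=\frac1s\Big(1-\prod_i\frac{\omega_i-s}{\omega_i+s}\Big).
\]
Then $w(0)=0$ and $\int_0^\infty w=\Lambda$. Also, $\int_0^\infty w^2=\sum w_i\hat w(\omega_i)=\sum w_i/\omega_i=\Lambda$. Define
\[
b_\pm(v)=\sum_{\pm w_i>0}\Big(\frac{2\eps|w_i|}{\sqrt\Lambda}\Big)^{1/2}\cos(k_i\cdot v),\qquad g_\pm=\nabla\big(b_\pm(v)\cos u\big),
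\]
and $C_\pm(t)=\langle b_\pm e^{t\Delta}b_\pm\rangle$. The difference $D=C_+-C_-=\eps w/\sqrt\Lambda$ satisfies
\begin{equation}\label{eq:D}
D(0)=0,\qquad\int_0^\infty D^2=\eps^2,\qquad\int_0^\infty D=\eps\sqrt\Lambda .
\end{equation}
Both generators are self-adjoint, with invariant densities proportional to $e^{b_\pm\cos u}$. Translating $u$ and $v_1$ by $\pi$ preserves these densities and changes the sign of $f$. Hence $g_\pm\in\cG_B$ for small $\eps$. Below, the constants in $\mathcal O(\cdot)$ may depend on the $k_i$.

\emph{The diffusion coefficients.} Drop the subscript $\pm$ and let $G=b\sin^2u$. Since $\cL\cos u=-\cos u+G$, we have $\Phi=\cos u+(-\cL)^{-1}G$, and so
\[
\tfrac12\sigma^2=\mu(\cos^2u)+\mu(G\cos u)+\mu(G(-\cL)^{-1}G).
\]
We expand in powers of $\sqrt\eps$, using $G=\frac12b(1-\cos2u)$. This gives
\[
\sigma^2=1+\tfrac38C(0)+\int_0^\infty\big(\tfrac12+\tfrac14e^{-4t}\big)C(t)\,dt+\mathcal O(\eps^{3/2}).
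\]
By \eqref{eq:D} and the Cauchy--Schwarz inequality, for small $\eps$,
\begin{equation}\label{eq:sep}
\sigma_+^2-\sigma_-^2\ge\tfrac12(\sqrt\Lambda-1)\eps .
\end{equation}

\emph{The relative entropy.} For either system, let $\pi_t$ be the conditional law of $v_t$ given $(u_s)_{s\le t}$, viewed as a functional of the path $u$. In its own filtration, $u$ has drift $-\pi_t(b)\sin u_t$. So the two laws $\mathbb P_\pm$ of $(u_t)_{t\le\eps^{-2}}$ are equivalent, and
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_+|\mathbb P_-)\le o(1)+\frac14\int_0^{\eps^{-2}}\E_+\big(\pi_t^+(b_+)-\pi_t^-(b_-)\big)^2dt,
\end{equation}
where the first term comes from the laws of $u_0$.

Let $d\mathsf N_t=-\frac12\sin u_t\,du_t$. Under $\mathbb P_+$, this is a martingale with bracket at most $dt/2$, plus a drift $\mathcal O(\sqrt\eps)dt$. For a trigonometric polynomial $\varphi(v)$, put $\varphi_r=e^{r\Delta}\varphi-\langle\varphi\rangle$. The filtering equation \cite[Theorem 8.1]{LS01}, applied to $\varphi_{t-s}(v_s)$, reads
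\begin{align*}
\pi_t(\varphi)-\langle\varphi\rangle={}&\pi_0(\varphi_t)+\int_0^t\pi_s(\nabla b\cdot\nabla\varphi_{t-s})\cos u_s\,ds\\
&+\int_0^t\big(\pi_s(b\varphi_{t-s})-\pi_s(b)\pi_s(\varphi_{t-s})\big)\big(d\mathsf N_s-\tfrac12\pi_s(b)\sin^2u_s\,ds\big).
\end{align*}
All the estimates below are in $L_2(\mathbb P_+)$ and hold for both filters. Since $\varphi_r=\mathcal O(e^{-r})$, the equation gives $\pi_t(\varphi)=\langle\varphi\rangle+\mathcal O(\sqrt\eps)$ uniformly in $t$, for each fixed $\varphi$. Now take $\varphi=b$, and use this estimate for the finitely many Fourier modes on the right-hand side. As $\langle bb_r\rangle=C(r)$ and $\langle\nabla b\cdot\nabla b_r\rangle=-C'(r)$, we get
\[
\pi_t(b)=-\int_0^tC'(t-s)\cos u_s\,ds+\int_0^tC(t-s)\,d\mathsf N_s+\mathcal O(\eps e^{-t}+\eps^{3/2}).
\]
Subtract the two versions and integrate by parts, using $D(0)=0$ and $d\cos u=2\,d\mathsf N-\cos u\,dt$:
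\[
\pi_t^+(b_+)-\pi_t^-(b_-)=\int_0^tD(t-s)(\cos u_s\,ds-d\mathsf N_s)+\mathcal O(\eps e^{-t}+\eps^{3/2}).
\]
For small $\eps$ the spectral gap is at least $\frac12$, so $|\E_+[\cos u_0\cos u_s]|\le e^{-s/2}$. By \eqref{eq:D}, the integral has norm at most $C_0\eps$, where $C_0$ is an absolute constant. By \eqref{eq:KL}, $\mathrm{KL}(\mathbb P_+|\mathbb P_-)\le C_0^2$ for small $\eps$.

Any test between two laws with relative entropy at most $C_0^2$ errs under one of them with probability at least $\frac14e^{-C_0^2}$ \cite[Theorem 2.2]{Tsy09}. By \eqref{eq:sep}, the lower limit of the normalized risk is at least $\frac1{64}e^{-C_0^2}(\sqrt\Lambda-1)^2$. Since $\Lambda$ is arbitrarily large, the theorem follows.
\end{proof}

\section{Examples}\label{sec:examples}

Our first example shows that Assumption \ref{ass} can be checked by hand.

\begin{example}
Let $d=1$, $\beta=1$ and $f(y)=\cos y+\alpha\sin2y$, with $\alpha\ne0$ small. Then
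\[
\Psi=\big(f,(f')^2,2(f')^2f''\big).
\]
Away from the critical points, $\Psi$ determines $f$ and $f''$, and hence $\cos y$ and $\sin2y$. These determine $y$ unless $y=\pm\pi/2$, and those two points are separated by $|f'|=1\pm2\alpha$. The only critical points are a nondegenerate maximum and minimum, at which $f'''=-6\alpha\cos2y\ne0$. So properties (i)--(iii) in the proof of Proposition \ref{prop:generic} hold. After $f$ is centered, Theorem \ref{thm:main} applies for every smooth drift $g$.
\end{example}

The second example explains why we did not base our estimator on the local extrema.

\begin{example}\label{ex:ext}
Let $d=1$, $g=0$, $\beta=\sqrt2$ and $f(y)=\cos y+2\cos30y$. Then $\Phi=\cos y+\frac2{900}\cos30y$ and $\sigma^2>1$. The Extrema Quadratic Variation of \cite{MP} can be written as
\[
D_2^{\mathrm{Ext}}(x^\eps)_n=\frac2{\eps^2}\iint_{0<s<t<1}f(y^\eps_s)f(y^\eps_t)\,\one\{s,t\text{ lie in one monotone run}\}\,ds\,dt .
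\]
If $f(y^\eps)$ takes both signs on $(s,t)$, then $s$ and $t$ lie in different runs for all large $n$. The function $f$ takes both signs on every closed interval of length $\pi/15$, and the mean time that $Y$ needs to move this distance is $\frac12(\pi/15)^2$. Since $|f|\le3$, Fatou's lemma gives
\[
\limsup_{n\to\infty}\E\,D_2^{\mathrm{Ext}}(x^\eps)_n\le9(\pi/15)^2<0.4\qquad\text{for every }\eps .
\]
So the asymptotic unbiasedness stated in \cite[Theorem 4.2]{MP} needs a further hypothesis. The argument there requires $P_tf$ to vanish on the zeros of $f$. This holds when $f$ is an eigenfunction, as in Section \ref{sec:toy}, but not in general.
\end{example}

\end{document}
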